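# Confidence Sets of Near-Oracle Size for Summaries of a Gaussian Ranking: A Classification of the Regular Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A study that ranks $K$ populations often reports only a summary of the ranking, such as the winner, the top $k$ or a division into tiers. We ask how small a finite-sample valid confidence set for such a summary can be. The benchmark is an oracle that must keep coverage everywhere but may design its set for the true means.

For Gaussian estimates with known covariance, call a family of summaries *adaptable* if, for every covariance, one valid set with a constant factor more data has expected size polynomial in the oracle's at every mean vector. We classify the regular summaries, whose cells are convex and meet face to face. A family of them is adaptable if and only if it contains no arbitrarily large *contest*, a group of populations of which only the best, or only the worst, is recorded. If contests have size at most $b$, the power $1+\varepsilon$ of the oracle size is attained with $O(b/(\varepsilon\log b))$ times the data. If there is a large contest of size $b$, then for some covariance every valid set has expected size at least $b/6$ at a mean vector where the oracle needs $O(\log^2 b)$.

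For the winner, the top $k$ and tiers, we show that the obstruction is imbalance in the noise, and we bound its cost from both sides. We also characterize near-oracle false coverage for all discrete parameters with convex cells, and we settle adaptability for the ranks of a subset of populations.

**Key words:** Discrete parameter; Expected size of a confidence set; Adaptation; Subset selection; Repro samples.

## 1 Introduction

A health authority may name its best hospital, a funding body may shortlist ten universities, and a regulator may sort schools into grades. Each reports a function of an unknown ranking, estimated from noisy data. A confidence set lists the reports that the data cannot exclude, and it is useful only if the list is short. When the list is long, one would like to know whether the data or the method is responsible.

Let the populations have scores $\theta\in\mathbb R^K$. Each ranking corresponds to a closed *chamber* $\{t:t_{i_1}\le\dots\le t_{i_K}\}$. A *rank summary* is a nonconstant function of the ranking. Its value $\tau$ corresponds to a *cell* $C_\tau$, the union of the chambers with that value.

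### 1.1 Challenges in Optimal Rank Inference

For a full ranking, the worst-case size says nothing: near a complete tie, every valid set must keep most of the $K!$ values. Size must therefore be judged at each $\theta$. The best test of a false value points in a direction that depends on $\theta$, and a usable procedure does not know this direction. The cost of not knowing it depends on how the cells meet, so it differs from one summary to another.

### 1.2 Main Goal of the Paper

We seek to determine the summaries for which a single valid confidence set is nearly as small, at every $\theta$, as the best valid set designed for that $\theta$. The comparison should be uniform in $K$ and in the covariance, and it should need no gaps between the scores.

### 1.3 Existing Approaches

Our starting point is Chandra and Xie (2025). They use the repro samples method of Xie and Wang (2022) to construct finite-sample confidence sets for the ranks of a chosen subset of populations. They prune these sets with a discordance budget and give an upper bound, in terms of the smallest gap, on the expected number of candidates. They leave the test statistic to the user and give no lower bound on size.

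Other valid constructions use simultaneous comparisons (Klein et al., 2020; Rising, 2021; Mogstad et al., 2024) or test whole orderings (Al Mohamad et al., 2021; Khosravi and Huo, 2026). For the winner, expected size is the classical criterion of subset selection (Gupta, 1965). Kim and Ramdas (2025) obtain locally minimax separation rates for testing whether a given population is best. Our benchmark is instead the pointwise minimum of expected size, which goes back to Pratt (1961).

We use several existing ideas:

- The conditional chi-squared test and its validity are due to Al Mohamad et al. (2020) and Cox and Shi (2023).
- Calibrating against only the plausible values appears in Zrnic and Fithian (2024).
- Our regular summaries are the convex rank tests of Morton et al. (2009), who identified them with semigraphoids.
- The moment-matching argument for an orthant follows Juditsky and Nemirovski (2002) and Blanchard et al. (2018).

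Our counting theorem is related to the result of Blind and Blind (1990) that a $k$-dimensional polytope without triangular faces has at least $2^k$ vertices.

### 1.4 Main Contributions

Unless stated otherwise, the results concern Gaussian estimates with known covariance.

First, we attach an index to every discrete parameter with convex cells. All false-coverage probabilities can be brought near the oracle's, under every covariance, exactly when this index is bounded (Theorems 1 and 2).

Second, we compute the index of every regular rank summary up to a factor of four (Theorem 3). This leads to the main result: large contests are the only obstruction to near-oracle expected size for regular summaries (Theorems 4 and 5).

Third, for the winner, the top $k$ and all tier summaries, the obstruction disappears when the covariance has bounded condition number. We bound the cost of imbalance from both sides (Theorem 6 and Corollary 1). The positive result extends to the complete Plackett–Luce design with bounded log-worths (Corollary 2).

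Finally, the ranks of a subset, which are the target of Chandra and Xie, are adaptable exactly when the number of omitted populations is bounded (Theorem 7).

### 1.5 Sample Data and Model Setup

We observe $Y=\theta+U$, where $U\sim N(0,\Sigma)$ and $\Sigma$ is known and positive definite. This covers normal sample means and least squares estimates in a Gaussian linear model with known variances. Fix $\alpha\in(0,1/4]$.

A *discrete parameter* is a finite family of at least two cells $C_\tau$ that cover $\mathbb R^K$. The cells have disjoint nonempty interiors, and each is the closure of its interior. If all cells are convex, they are polyhedra, since each is cut out by the hyperplanes separating it from the others.

A possibly randomized set $\Gamma$ is *valid* if $\mathbb P_\theta(\tau\in\Gamma)\ge1-\alpha$ whenever $\theta\in C_\tau$. By continuity in $\theta$, it makes no difference whether tied scores are allowed.

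**Oracle benchmark:** Let $\beta_{\tau,m}(\theta)$ be the infimum of $\mathbb P_\theta(\tau\in\Gamma)$ over valid sets in the experiment with covariance $m\Sigma$. That experiment has $m$ times less data. Each value can be tested separately, so the infimum of the expected size there is

$$N_m(\theta)=\sum_\tau\beta_{\tau,m}(\theta).$$

A family of summaries, in which $K$ may vary, is **adaptable** if there are constants $A,\kappa,m\ge1$ with the following property. For every member and every $\Sigma$, some valid set satisfies

$$\mathbb E_\theta|\Gamma|\le A\,N_m(\theta)^{\kappa}\qquad\text{for all }\theta. \tag{1}$$

### 1.6 Notations

Distances are measured in the norm $(x^\top\Sigma^{-1}x)^{1/2}$ unless the Euclidean norm is specified. Put

$$D_\tau(x)=\operatorname{dist}(x,C_\tau)^2,\qquad Z_T(x)=\sum_\tau e^{-D_\tau(x)/T}\ \ge1 .$$

The quantity $Z_T(x)$ is a smoothed count of the cells near $x$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Logarithms are natural. Rankings are written as lists from the lowest score to the highest.

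## 2 Methodology and Theory

Section 2.1 treats all discrete parameters with convex cells. Section 2.2 classifies the regular rank summaries, and Section 2.3 treats balanced noise. Proofs are in the Appendix.

### 2.1 Confidence Sets for Parameters with Convex Cells

**Oracle characterization:** For a convex cell, the Neyman–Pearson lemma gives

$$\beta_{\tau,m}(\theta)=\Phi\Big(z_\alpha-\sqrt{D_\tau(\theta)/m}\Big),\qquad \tfrac14e^{-D_\tau(\theta)/m}\le\beta_{\tau,m}(\theta)\le\alpha^{-1}e^{-D_\tau(\theta)/(4m)}. \tag{2}$$

For $\varepsilon\in(0,1]$, call a valid set **$(m,\varepsilon)$-efficient** if

$$\mathbb P_\theta(\tau\in\Gamma)\le4\{4N_m(\theta)/\alpha\}^{\varepsilon}\,\beta_{\tau,m}(\theta)\qquad\text{for all }\theta\text{ and }\tau. \tag{3}$$

This controls the expected size under any weighting of the values. In particular,

$$\mathbb E_\theta|\Gamma|\le(16/\alpha)\,N_m(\theta)^{1+\varepsilon}\qquad\text{for all }\theta. \tag{4}$$

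**Candidate set with a data-driven budget:** Define

$$G_T=\big\{\tau:\ D_\tau(Y)\le T\log\big(Z_T(Y)/\alpha\big)\big\}.$$

Squared distance plays the role of the discordance count of Chandra and Xie. The budget grows with the logarithm of the number of values that look plausible.

**Lemma 1.** *Let the cells be convex, and measure distances by an inner product for which $\mathbb E e^{\langle e,U\rangle^2/4}\le\sqrt2$ for every unit vector $e$. If $T\ge8$, $\varepsilon\in(0,1]$ and $m\ge8T/\varepsilon$, then*

$$\mathbb P_\theta(\tau\in G_T)\le\{Z_m(\theta)/\alpha\}^{\varepsilon}e^{-D_\tau(\theta)/m}.$$

By (2), the set $G_T$ satisfies (3), as does each of its subsets. It remains to find how large $T$ must be for coverage.

**The tie index:** For $p\in C_\tau$, let $k(\tau,p)$ be the rank of the constraints of $C_\tau$ that hold with equality at $p$. Let $n(p)$ be the number of cells containing $p$. Define

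$$a=\max_\tau\ \max_{p\in\partial C_\tau}\frac{k(\tau,p)}{\log n(p)} .$$

The index compares the degrees of freedom of a tie with the logarithm of the number of ways to resolve it. It does not depend on $\Sigma$. A generic point of a facet shows that $a\ge1/\log2$.

**Algorithm 1: Conditional chi-squared confidence set.**

- **Step 1.** For each value $\tau$, project $Y$ onto $C_\tau$, obtaining $p_\tau$.
- **Step 2.** Keep $\tau$ if $D_\tau(Y)$ is at most the $1-\alpha$ quantile of the chi-squared law with $k(\tau,p_\tau)$ degrees of freedom. With zero degrees of freedom, the quantile is zero.

**Theorem 1.** *For every discrete parameter with convex cells, every $\Sigma$ and every $\varepsilon\in(0,1]$, the set of Algorithm 1 is $(m,\varepsilon)$-efficient for all $m\ge48a/\varepsilon$.*

**Theorem 2.** *Fix a discrete parameter with convex cells and constants $A,m\ge1$ and $\varepsilon\ge0$. Suppose that for every $\Sigma$ some valid set satisfies*

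$$\mathbb P_\theta(\tau\in\Gamma)\le A\,N_m(\theta)^\varepsilon\beta_{\tau,m}(\theta)\qquad\text{for all }\theta\text{ and }\tau .$$

*Then $a\le400\,m^2\{\varepsilon+\log(A/\alpha)\}$.*

**Interpretation:** Over a family of such parameters, a bound of the form (3) holds with fixed constants for every covariance if and only if the tie index is bounded. Whenever any method achieves such a bound, Algorithm 1 achieves one too, without tuning.

**Example 2.1: Signs and winners.** Consider the sign pattern of finitely many linear contrasts. A point lying on $k$ independent walls touches at least $2^k$ cells, so $a=1/\log2$. The full ranking is a special case. For the winner, a tie among $j$ leaders has $j-1$ degrees of freedom but only $j$ resolutions, so $a=(K-1)/\log K$.

### 2.2 Classification of Regular Rank Summaries

**Regular summaries:** A rank summary is *regular* if its cells are convex and any two of them meet in a common face. Examples are the full ranking, any fixed collection of pairwise comparisons, the winner, the ordered or unordered top $k$, tiers, and the maximum spanning tree of a graph with scored edges.

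**Contests:** A set $B$ of at least two populations is a *contest* if it occupies consecutive places in some list with the following property. As $B$ is reordered within those places, the value of the summary determines, and is determined by, the highest member of $B$. We also call $B$ a contest if this holds with "lowest" in place of "highest".

The *contest number* $b$ is the largest size of a contest. Some adjacent swap changes the summary, so $b\ge2$.

**Theorem 3.** *Every regular rank summary satisfies*

$$\frac{b-1}{\log b}\le a\le4\,\frac{b-1}{\log b}.$$

Thus any tie with many degrees of freedom and few resolutions implies the presence of a large contest. The next result shows that a large contest obstructs expected size itself, even for independent populations.

**Theorem 4.** *There is a universal constant $c>0$ for which the following holds. Let a regular rank summary have contest number $b$, and let $\ell$ be an integer with $2\le\ell\le b/2$. There is a diagonal $\Sigma$, with diagonal entries $1$ and $1/\ell$, such that every valid set has a mean vector $\theta$ at which*

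$$\mathbb E_\theta|\Gamma|\ge\frac b6,\qquad\text{while}\qquad N_m(\theta)\le\ell+2\quad\text{for all }m\le\frac{c\,\ell}{(\log\ell)^3\log(b/\alpha)} .$$

Together these results give the classification.

**Theorem 5.** *A family of regular rank summaries is adaptable if and only if its contest numbers are bounded. More precisely:*

*(a) If all contest numbers are at most $b$, Algorithm 1 satisfies (4) for every $\Sigma$ and every $\varepsilon\in(0,1]$, with $m=192(b-1)/(\varepsilon\log b)$.*

*(b) Fix $m$. If a member has a sufficiently large contest number $b$, there is a diagonal $\Sigma$ under which every valid set has a $\theta$ with $\mathbb E_\theta|\Gamma|\ge b/6$ and $N_m(\theta)\le\log^2b+3$.*

**Interpretation:** No intermediate case occurs. Either every exponent above one is attainable in (1), or no exponent is. Coarsening a ranking can destroy adaptability. The oracle can dismiss many precisely measured contenders by pooling exactly those noisy rivals that are slightly better. A valid procedure cannot identify those rivals from the data.

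### 2.3 Tier Summaries under Balanced Noise

A *tier summary* cuts the list into at least two consecutive groups of prescribed sizes and records the group of each population. Its cells are the normal cones of the convex hull of all permutations of the vector of tier labels, so it is regular.

Write $U\preceq_{\mathrm{cx}}N(0,I)$ if $\mathbb Ef(U)\le\mathbb Ef(G)$ for every convex $f$, where $G\sim N(0,I)$.

**Theorem 6.** *Consider any tier summary, and use the Euclidean norm.*

*(a) The set $G_{48}$ is valid whenever $U\preceq_{\mathrm{cx}}N(0,I)$. The noise need not be Gaussian.*

*(b) Let $U\sim N(0,\Sigma)$, scaled so that the eigenvalues of $\Sigma$ lie in $[1/\rho,1]$. Then $G_{48}$ is $(m,\varepsilon)$-efficient for all $\varepsilon\in(0,1]$ and $m\ge384\rho/\varepsilon$.*

**Interpretation:** The constants depend on neither $K$ nor the tier sizes. When $\Sigma=I$, the proof also shows that a repro sample $Y-U^\star$, with $U^\star$ an independent copy of $U$, has the true summary with probability at least $Z_8(\theta)^{-2}$. This is a quantitative form of the neighborhood condition assumed by Chandra and Xie.

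## 3 Case Studies

### 3.1 The Winner, the Top $k$ and Tiers

A consecutive block of a list meets the tiers in pieces, and the number of values it produces is the multinomial coefficient of their sizes. It is a contest exactly when there are two pieces and one is a single place. Hence

$$b=1+\text{the size of the largest tier}.$$

This gives $b=K$ for the winner and $b=1+\max(k,K-k)$ for the unordered top $k$.

Let $m^\ast(\rho,\varepsilon)$ be the infimum of the $m\ge1$ such that, for every $\Sigma$ of condition number at most $\rho$, some valid set satisfies (4).

**Corollary 1.** *For every tier summary, every $\rho\ge1$ and every $\varepsilon\in(0,1]$,*

$$\frac{c_\alpha\min\{\rho,\ b^{1/(1+\varepsilon)}\}}{\log^4b}\ \le\ m^\ast(\rho,\varepsilon)\ \le\ \frac{384}{\varepsilon}\min\Big\{\rho,\ \frac b{\log b}\Big\},$$

*where $c_\alpha>0$ depends only on $\alpha$.*

For $b\ge3$ and $\varepsilon=1/\log b$, the required data factor is therefore $\min(\rho,b)$, up to powers of $\log b$. For independent sample means with a common observation variance, the condition number is the ratio of the largest sample size to the smallest.

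### 3.2 Ranks of a Subset of Populations

Let $\mathcal I\subseteq\{1,\dots,K\}$ be nonempty, and let $\boldsymbol R|_{\mathcal I}$ record the ranks of its members among all $K$ populations. Its cells are generally not convex, so a separate argument is needed. Put $j=K-|\mathcal I|$.

**Theorem 7.** *A family of summaries $\boldsymbol R|_{\mathcal I}$ is adaptable if and only if $j$ is bounded. More precisely:*

*(a) For every $\Sigma$, some valid set satisfies $\mathbb E_\theta|\Gamma|\le(16/\alpha)\{j!\,N_m(\theta)\}^{1+\varepsilon}$ for all $\theta$, all $\varepsilon\in(0,1]$ and all $m\ge70/\varepsilon$.*

*(b) Fix $m\ge1$. For sufficiently large $j$ there is a $\Sigma$ under which every valid set has a $\theta$ with $\mathbb E_\theta|\Gamma|\ge j/7$ and $N_m(\theta)\le Cm^2\log^2(j/\alpha)$. Here $C$ is universal.*

The covariance constructed for part (b) is strongly correlated.

### 3.3 Plackett–Luce Models for Top-Choice Data

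Suppose each subset of $M\ge2$ items is shown $r$ times, and item $i$ is chosen with probability proportional to $e^{\theta_i}$. Each item appears in $n_0=r\binom{K-1}{M-1}$ trials. Let $W$ be the vector of win counts, and put $Y=W/\sqrt{\pi n_0}$.

**Corollary 2.** *For any tier summary, the Euclidean set $G_{48}$ computed from $Y$ is valid for all $\theta$. There is a constant $C=C(M,\theta_{\max})$ such that the inequalities (3) and (4) hold whenever $\max_i|\theta_i|\le\theta_{\max}$ and $m\ge C/\varepsilon$ divides $r$. Here the oracle observes the Plackett–Luce experiment with $r/m$ repetitions.*

## 4 Conclusion

For regular summaries of a Gaussian ranking, the size of the largest contest decides whether a valid confidence set can approach the oracle's expected size under every covariance. For the winner, the top $k$ and tiers, a balanced design restores near-oracle size whatever the contest number.

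Several questions remain open. For general convex cells, our converse concerns false-coverage probabilities and not their sum. The two bounds of Corollary 1 do not match exactly, and unknown covariance is not treated. The constants have not been optimized, and listing the sets or evaluating $Z_T$ may take exponential time.

## 5 Appendix

### Proofs

We use two standard facts about Kullback–Leibler divergence.

**(F1)** If $P(E)\ge1/2$, then $Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$. Indeed, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2$.

**(F2)** Let $P=N(0,I_r)$, and let $Q$ be the uniform mixture of $N(\delta s,I_r)$ over $s\in\{\pm1\}^r$. Since $\log\cosh x\ge x^2/2-x^4/12$, for $g\sim N(0,1)$ we have

$$\mathrm{KL}(P\|Q)=r\{\delta^2/2-\mathbb E\log\cosh(\delta g)\}\le r\delta^4/4 .$$

**Proof of (2).** Let $p$ be the projection of $\theta$ onto $C_\tau$. If $p\ne\theta$, the most powerful test of $p$ against $\theta$ has level $\alpha$ on the supporting half-space at $p$, which contains $C_\tau$. This gives the formula. If $p=\theta$, a purely random test gives it.

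The lower bound follows from (F1). The upper bound follows from $\Phi(z-d)\le e^{z^2/2-d^2/4}$ for $z,d\ge0$, together with $e^{z_\alpha^2/2}\le1/\alpha$. ∎

**Proof of Lemma 1.** Write $D_\tau=D_\tau(\theta)$. A supporting half-space provides a nonrandom unit vector $e_\tau$ with

$$\sqrt{D_\tau}\le\sqrt{D_\tau(Y)}+|\xi_\tau|,\qquad\xi_\tau=\langle e_\tau,U\rangle .$$

If $D_\tau=0$, any unit vector will do. Put $V=\max_\tau(\xi_\tau^2/4-D_\tau/16)$, so that $\mathbb Ee^V\le\sqrt2\,Z_{16}(\theta)$.

From $D_\tau\le2D_\tau(Y)+2\xi_\tau^2$ and $\xi_\tau^2\le4V+D_\tau/4$ we obtain, for every $\tau$,

$$D_\tau\le4D_\tau(Y)+16V .$$

Hence $Z_T(Y)\le e^{4V/T}Z_{4T}(\theta)$. The event $\tau\in G_T$ therefore implies

$$D_\tau\le4T\log\{Z_{4T}(\theta)/\alpha\}+32V .$$

Markov's and Jensen's inequalities give

$$\mathbb P_\theta(\tau\in G_T)\le e^{-D_\tau/m}\{Z_{4T}(\theta)/\alpha\}^{4T/m}\{\sqrt2\,Z_{16}(\theta)\}^{32/m}.$$

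Both bases are at most $Z_m(\theta)/\alpha$, and the exponents sum to at most $8T/m\le\varepsilon$. ∎

**Proof of Theorem 1.** Cox and Shi (2023; Theorem 1(a) and display (12) of the arXiv version) prove the following. Suppose $Y\sim N(\theta,\Sigma)$ and $\theta$ lies in a polyhedron. With probability at least $1-\alpha$, the squared distance from $Y$ to the polyhedron is at most the $1-\alpha$ quantile of $\chi^2_k$, where $k$ is the rank of the constraints active at the projection. This proves validity.

Put $T=6a\ge8$, and suppose Algorithm 1 keeps $\tau$. Since $\mathbb Ee^{\chi^2_k/4}=2^{k/2}$, the quantile is at most $2k+4\log(1/\alpha)$.

Every cell containing $p_\tau$ has squared distance at most $D_\tau(Y)$ from $Y$. Thus $\log n(p_\tau)\le\log Z_T(Y)+D_\tau(Y)/T$. Using $k\le a\log n(p_\tau)$, we get

$$D_\tau(Y)\le2a\log Z_T(Y)+\tfrac13D_\tau(Y)+4\log(1/\alpha).$$

It follows that $\tau\in G_T$. Lemma 1 and (2) now give (3). ∎

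**Proof of Theorem 2.** Choose $(\tau,p)$ attaining $a$, and write $k=k(\tau,p)$ and $n=n(p)$. Take affine functions $f_1,\dots,f_k$ with independent linear parts that vanish at $p$ and are nonnegative on $C_\tau$.

Put $x_1=\sum_if_i$ and $x'=(f_2,\dots,f_k)$, and complete these to coordinates $(x_1,x',x'')$ centered at $p$. Then $C_\tau\subseteq\{|x'|\le x_1\}$.

Let $\Sigma=\eta^2I$ in these coordinates, and let $\theta_s=(0,\eta\delta s,0)$ for $s\in\{\pm1\}^{k-1}$. Then $D_\tau(\theta_s)\ge(k-1)\delta^2/2$. As $\eta\to0$, the standardized distance from $\theta_s$ to each cell not containing $p$ tends to infinity. For small $\eta$ we therefore have $N_m(\theta_s)\le n+1$.

Validity at $p$, (F1), (F2) and (2) give

$$\tfrac14e^{-(k-1)\delta^4/2}\le\max_s\mathbb P_{\theta_s}(\tau\in\Gamma)\le A(n+1)^\varepsilon\alpha^{-1}e^{-(k-1)\delta^2/(8m)} .$$

With $\delta^2=1/(8m)$ this becomes

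$$k-1\le128m^2\{\log(4A/\alpha)+\varepsilon\log(n+1)\}.$$

Divide by $\log n\ge\log2$, using $\log(n+1)\le2\log n$ and $\log(4A/\alpha)\le2\log(A/\alpha)$. ∎

**Proof of Theorem 3.** For the lower bound, tie the members of a largest contest and keep all other scores distinct and in their places. This point has $k=b-1$ and $n=b$.

For the upper bound, note that every facet of a cell lies in a hyperplane $t_i=t_j$. Each cell is therefore $\{t:t_i\le t_j\text{ whenever }i\prec j\}$ for a partial order $\prec$. The lists with that value are the linear extensions of $\prec$.

*Step 1: Swap rules.* Write $i\perp j\mid S$ if swapping $i$ and $j$ preserves the value of a list that begins with the members of $S$, followed by $i,j$. We claim that this does not depend on the order of $S$ or of the remaining populations, and that

$$\big[\,i\perp j\mid S\ \text{ and }\ i\perp h\mid S\cup j\,\big]\iff\big[\,i\perp h\mid S\ \text{ and }\ i\perp j\mid S\cup h\,\big]. \tag{5}$$

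These are the semigraphoid rules of Morton et al. (2009). To verify them, let $B$ contain $i$ and be disjoint from $S$. Let $q$ equal $-1$ on $S$, $0$ on $B$ and $1$ elsewhere.

By regularity, all cells containing $q$ have the same smallest face through $q$. In any one of these cells, the $i$th coordinate direction is parallel to that face exactly when $i$ is incomparable with every other member of $B$. So this incomparability holds in all of the cells or in none.

Taking $B=\{i,j\}$ proves the first claim. For $B=\{i,j,h\}$, the two sides of (5) express this incomparability for the lists $(S,i,j,h,\dots)$ and $(S,i,h,j,\dots)$.

*Step 2: Forming blocks.* Fix a cell with order $\prec$ and a boundary point $p$, and let $k$ be the rank of its active constraints at $p$. Call a relation $u\prec v$ *tight* if $p_u=p_v$.

At least $k$ populations occur in tight relations. So at least $k/2$ have a tight predecessor, or at least $k/2$ have a tight successor. Reversing all lists if necessary, assume the former.

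Choose a linear extension along which $p$ is nondecreasing. If $v$ has a tight predecessor, define its *parent* to be its last $\prec$-predecessor in this list. The parent has the same $p$-coordinate as $v$.

The parent relation defines a forest. Among the populations that have a parent, choose the more common parity of depth and call the populations of that parity *followers*. There are at least $k/4$ followers, and the parent of a follower is never a follower.

Move the followers of each parent $h$ to the places directly after $h$, in any order. The result is still a linear extension. To see this, let $u\prec v$, and note that populations move only to earlier places relative to the non-followers.

- If $v$ is not a follower, then $u$ remains before $v$.
- If $v$ is a follower with parent $h$, then $u=h$, or $u$ was before $h$ and remains so.

We obtain disjoint consecutive blocks $(h,L)$, where $L$ is the set of followers of $h$. The vector $p$ is constant on each block. Every reordering within the blocks therefore gives a chamber containing $p$.

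*Step 3: Splitting a block into contests.* Fix a block $(h,L)$. In the notation $\perp$, we now omit the populations before the block, which always belong to the conditioning set.

Step 2 shows that $i\not\perp h\mid\varnothing$ for every $i\in L$. It also shows that $i\perp j\mid S\cup h$ for $S\subseteq L$ and distinct $i,j\in L\setminus S$. Hence (5) reduces to

$$i\perp h\mid S\iff\big[\,i\perp j\mid S\ \text{ and }\ i\perp h\mid S\cup j\,\big]. \tag{6}$$

For $S\subseteq L$, define

$$\overline S=S\cup\{i\in L\setminus S:\ i\perp h\mid S\}.$$

By (6), this operation is monotone. If $j\in\overline S\setminus S$, then (6), with $i$ and $j$ exchanged, gives $i\perp j\mid S$ for all other $i\in L\setminus S$. Applying (6) again gives $\overline{S\cup j}=\overline S$. The operation is therefore a closure operator, and $\varnothing$ and $L$ are closed.

Take a maximal chain of closed sets $\varnothing=F_0\subsetneq\dots\subsetneq F_t=L$, and put $B_s=F_s\setminus F_{s-1}$. Maximality gives $\overline{F_{s-1}\cup i}=F_s$ for each $i\in B_s$.

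Place $B_s\cup h$ directly after $F_{s-1}$, and consider adjacent swaps within $B_s\cup h$.

- A swap that avoids the first place preserves the value. If $h$ precedes the pair, this is already known. Otherwise the preceding set has closure $F_s$, and the claim follows from the definition of closure or from (6).
- A swap of the first two places changes the value. For a pair $i,h$, this holds because $F_{s-1}$ is closed. For a pair $i,j$, it follows from (6), since $i\perp h\mid F_{s-1}\cup j$ holds and $i\perp h\mid F_{s-1}$ fails.

Thus $B_s\cup h$ is a contest, and $|B_s|+1\le b$.

*Step 4: Counting cells.* In a reordering of the block, call $i\in L$ *active* if it precedes $h$ and lies outside the closure of the members of $L$ before it.

A value-preserving adjacent swap within the block does not change the active set. This is immediate if the pair comes after $h$. If the pair is $i,h$, then $i$ is inactive in both orders. If the pair comes before $h$, it follows from (6).

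Two linear extensions of one partial order can be joined by adjacent swaps of pairs that they order differently, and every intermediate list is a linear extension. Hence two within-block reorderings with the same value have the same active set in every block.

Now choose at most one member of each $B_s$. List the chosen members by increasing $s$, then $h$, then the rest of $L$. Because each $F_{s-1}$ is closed, the active set is exactly the chosen set. Making these choices separately in every block gives

$$n(p)\ge\prod_{\text{blocks}}\ \prod_s(|B_s|+1).$$

The function $\log(1+x)/x$ is decreasing, and $|B_s|\le b-1$. Therefore

$$\log n(p)\ge\frac{\log b}{b-1}\sum_{\text{blocks}}\sum_s|B_s|\ge\frac{\log b}{b-1}\cdot\frac k4 .$$

This is the upper bound. ∎

**Proof of Theorem 4.** *Step 1: Two priors.* Put

$$L=\lceil\log_2(16\ell)\rceil,\qquad\lambda^2=\frac L{4e},\qquad\delta=\frac\lambda{4L^2}.$$

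By the extremal property of the Chebyshev polynomial $T_L$, every polynomial $q$ of degree at most $L$ satisfies

$$|q(\delta)|\le T_L\Big(1+\frac1{2L^2}\Big)\sup_{[-\lambda,0]}|q|\le\cosh(1)\sup_{[-\lambda,0]}|q| .$$

The Hahn–Banach and Riesz theorems give a signed measure $\mu=\mu_+-\mu_-$ on $[-\lambda,0]$, of total variation at most $2$, with $\int q\,d\mu=q(\delta)$ for all such $q$.

Let $\nu_0$ be the normalization of $\mu_+$. Let $\nu_1$ be the normalization of $\mu_-$ plus a unit mass at $\delta$. The two normalizing constants are equal and at most $2$. So the priors share their first $L$ moments, and $\nu_1\{\delta\}\ge1/2$.

The density of $\nu*N(0,1)$ relative to $N(0,1)$ is $\sum_j\mathsf m_j(\nu)H_j/j!$, where $\mathsf m_j$ denotes the $j$th moment and $H_j$ the $j$th Hermite polynomial. Both priors are supported in $[-\lambda,\lambda]$. By Cauchy–Schwarz, the total variation distance between their Gaussian convolutions is at most

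$$\Big(\sum_{j>L}\frac{\lambda^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>L}4^{-j}\Big)^{1/2}\le\frac1{16\ell}.$$

For the $\ell$-fold products it is at most $1/16$.

*Step 2: Size of a valid set.* By symmetry, suppose a contest of size $b$ is decided by its highest member. Give $\ell$ of its members variance $1$ and means $x\in[-\lambda,\delta]^\ell$. Give the other $b-\ell$ members, called *precise*, variance $1/\ell$ and mean $0$. Give the populations outside the contest variance $1$ and means $\pm\Lambda,\pm2\Lambda,\dots$, according to their places in the list, with $\Lambda$ large.

Let $f(x)$ be the expected fraction of the precise members whose values belong to $\Gamma$. If $x\le0$ coordinatewise, the mean vector lies in all of their cells, so $f(x)\ge3/4$. By Step 1, the average of $f$ under $\nu_1^{\otimes\ell}$ is at least $11/16$.

Under that prior, with probability at least $1/2$, at least $\ell/2$ coordinates equal $\delta$. The supremum of $f$ over such $x$ is therefore at least $3/8$. Choose one with $f(x)>1/3$. Then $\mathbb E_\theta|\Gamma|>(b-\ell)/3\ge b/6$.

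*Step 3: Size of the oracle set.* Compare a precise member with the average of the members whose mean is $\delta$. This contrast has mean $\delta$ and variance at most $3/\ell$. Hence every chamber in which the precise member is highest in the contest has squared distance at least $\ell\delta^2/3$ from $\theta$.

Chambers that are not reorderings of the contest within its places have distance tending to infinity with $\Lambda$, uniformly in $x$. For large $\Lambda$ and $m\le\ell\delta^2/\{12\log(b/\alpha)\}$, (2) gives

$$N_m(\theta)\le\ell+\frac b\alpha e^{-\ell\delta^2/(12m)}+1\le\ell+2 .$$

Since $\delta^2=1/(64eL^3)$, the theorem follows. ∎

**Proof of Theorem 5.** Part (a) follows from Theorems 1 and 3, since $(b-1)/\log b$ is increasing.

For part (b), apply Theorem 4 with $\ell=\lceil\log^2b\rceil$. The permitted range of $m$ then grows without bound as $b\to\infty$. Since $b/6$ eventually exceeds $A(\log^2b+3)^\kappa$ for any fixed $A$ and $\kappa$, (1) fails. ∎

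**Proof of Theorem 6.** *Step 1: The true cell is the most likely.* Let $\theta\in C_{\tau_0}$ and $G\sim N(0,I)$, and put $\pi_\tau=\mathbb P(\theta+G\in C_\tau)$. Write $\tau(i)$ for the tier of $i$, with tiers numbered upward.

If $\tau\ne\tau_0$, some pair has $\tau_0(i)<\tau_0(j)$ and $\tau(i)>\tau(j)$. Exchanging coordinates $i$ and $j$ maps $C_\tau$ onto another cell and moves no point of $C_\tau$ farther from $\theta$. It also strictly increases $\sum_i\tau_0(i)\tau(i)$. Iterating gives $\pi_\tau\le\pi_{\tau_0}$.

Convexity gives $\pi_\tau\le e^{-D_\tau(\theta)/2}$, so

$$1=\sum_\tau\pi_\tau\le\sqrt{\pi_{\tau_0}}\;Z_4(\theta).$$

Maurey (1991) proved that $\mathbb Ee^{\operatorname{dist}(G,E)^2/4}\le1/\mathbb P(G\in E)$ for every Borel set $E$. For convex $E$ the integrand is convex, so the bound transfers to $U$:

$$\mathbb Ee^{D_{\tau_0}(\theta+U)/4}\le Z_4(\theta)^2\qquad(\theta\in C_{\tau_0}). \tag{7}$$

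*Step 2: Other cells.* Fix $\theta$, and write $D_\tau=D_\tau(\theta)$ and $Z=Z_8(\theta)$. Let $\theta'$ be the projection of $\theta$ onto $C_\tau$. The triangle inequality gives

$$D_\tau(Y)\le2D_\tau+2D_\tau(\theta'+U),\qquad Z_4(\theta')\le e^{D_\tau/4}Z .$$

Applying (7) at $\theta'$ yields $\mathbb Ee^{D_\tau(Y)/8}\le e^{3D_\tau/4}Z^2$. By Jensen's inequality,

$$\mathbb Ee^{D_\tau(Y)/24}\le e^{D_\tau/4}Z^{2/3}. \tag{8}$$

*Step 3: Coverage.* The weights $w_\tau=e^{-D_\tau/8}/Z$ sum to one, and

$$Z_{48}(Y)=Z\sum_\tau w_\tau e^{D_\tau/8-D_\tau(Y)/48}.$$

Convexity of $x^{-2}$ and (8) give $\mathbb E\,Z_{48}(Y)^{-2}\le Z^{-4/3}$. If $\theta\in C_{\tau_0}$, then Cauchy–Schwarz and (8) give

$$\mathbb E\,\frac{e^{D_{\tau_0}(Y)/48}}{Z_{48}(Y)}\le Z^{-1/3}\le1 .$$

Markov's inequality proves (a).

For (b), $\Sigma\preceq I$ implies $U\preceq_{\mathrm{cx}}N(0,I)$. So part (a) and Lemma 1 both apply in the Euclidean norm. Squared distances in the $\Sigma$-norm are at most $\rho$ times the Euclidean ones. By (2), $\beta_{\tau,m}(\theta)\ge\frac14e^{-\rho D_\tau/m}$, with $D_\tau$ Euclidean. Apply Lemma 1 with $T=48$ and with $m/\rho$ in place of $m$. ∎

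**Proof of Corollary 1.** The upper bound follows from Theorems 5(a) and 6(b). For the lower bound, put

$$\ell=\big\lfloor\min\{\rho,\ \alpha b^{1/(1+\varepsilon)}/200\}\big\rfloor .$$

If $\ell<2$, the claim follows from $m^\ast\ge1$ when $c_\alpha$ is small. Otherwise $(16/\alpha)(\ell+2)^{1+\varepsilon}<b/6$. The covariance in Theorem 4 has condition number $\ell\le\rho$, so (4) fails for all $m\le c\ell/\{(\log\ell)^3\log(b/\alpha)\}$. ∎

**Proof of Theorem 7.** (a) Apply Algorithm 1 to the full ranking, for which $48a\le70$ by Example 2.1, and restrict each kept ranking to $\mathcal I$. Every value of $\boldsymbol R|_{\mathcal I}$ extends to $j!$ full rankings. So the oracle size for the full ranking is at most $j!\,N_m(\theta)$, and (4) gives the claim.

(b) Put $J=\lfloor j/2\rfloor$ and $\ell=\lceil\{4m\log((j+1)/\alpha)\}^2\rceil$. For large $j$ we have $\ell\le J$.

*Step 1: A reduced problem.* Keep one member of $\mathcal I$, labeled $0$, and $2J$ omitted populations, labeled $\pm1,\dots,\pm J$. Let $C_r$ be the cell in which $r$ populations lie below population $0$.

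Choose $v_1,\dots,v_J\in\mathbb R^\ell$ with any $\ell$ of them linearly independent, and define

$$E=\{t:\ t_0=0,\ t_{\pm i}=\pm\langle v_i,x\rangle\text{ for all }i,\text{ for some }x\in\mathbb R^\ell\}.$$

Use coordinates $(x,w)$ on $E\oplus E^\perp$. Let the noise be independent across coordinates, with variance $1$ in $x$ and $\eta^2$ in $w$. Consider the means $(x,0)$ with $x\in\{\pm\ell^{-1/4}\}^\ell$.

The origin lies in all $2J+1\ge j$ cells. By (F1) and (F2), every valid set has expected size at least $je^{-1/2}/4>j/7$ at one of these means.

*Step 2: The oracle.* At a nonzero point of $E$, at most $\ell-1$ of the products $\langle v_i,x\rangle$ vanish. Hence $C_r\cap E=\{0\}$ whenever $|r-J|\ge\ell$. These cells are closed cones, so by compactness they satisfy $|x|\le H|w|$ for some constant $H$.

At covariance $m\Sigma$, let the oracle for the mean $(x,0)$ reject all such $r$ when

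$$|Y_w|\le\sqrt\eta\qquad\text{and}\qquad\langle x/|x|,Y_x\rangle>\sqrt m\,z_\alpha+2H\sqrt\eta .$$

For small $\eta$ this test has level $\alpha$. The first condition ensures it for null points with $|w|>2\sqrt\eta$, and the second ensures it for the others.

As $\eta\to0$, its acceptance probability at $(x,0)$ tends to

$$\Phi\big(z_\alpha-\ell^{1/4}/\sqrt m\big)\le\alpha^{-1}e^{-\sqrt\ell/(4m)}\le\frac1{j+1}.$$

So $N_m\le2\ell+1$ for small $\eta$.

*Step 3: The remaining populations.* Give them independent unit-variance noise and means $\Lambda,2\Lambda,\dots$. The lower bound of Step 1 is unchanged.

The oracle checks that each added observation exceeds, by at least $\Lambda/2$, all observations meant to lie below it. If so, it reports the reduced set with the added populations in their intended places. Otherwise it reports every value.

For large $\Lambda$ this is valid. If the intended strict inequalities hold for the true means, the reduced set provides coverage. If one fails, the check passes with probability at most $\alpha$.

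At our chosen means, the check passes with probability tending to one. Hence $N_m\le2\ell+2$ for large $\Lambda$. This proves (b), which rules out (1) when $j$ is unbounded. ∎

**Proof of Corollary 2.** *Step 1: The noise.* Let $W'$ be an independent copy of $W$, and let $\Delta_t$ be the contribution of trial $t$ to $W-W'$. The vectors $\Delta_t$ are independent and symmetric, and $\sum_t\Delta_t\Delta_t^\top\preceq2n_0I$.

For convex $f$ and independent standard normal variables $g_t$, Jensen's inequality gives

$$\mathbb Ef(W-\mathbb EW)\le\mathbb Ef\Big(\sum_t\Delta_t\Big)\le\mathbb Ef\Big(\sqrt{\pi/2}\sum_tg_t\Delta_t\Big)\le\mathbb Ef\big(\sqrt{\pi n_0}\,G\big).$$

Thus $Y-\mu\preceq_{\mathrm{cx}}N(0,I)$, where $\mu=\mathbb EY$.

*Step 2: Coverage.* To compare items $i$ and $j$, pair each subset containing only $i$ of the two with the subset obtained by replacing $i$ by $j$. Together with the subsets containing both, this writes $\mathbb EW_i-\mathbb EW_j$ as a sum of

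$$r\binom{K-2}{M-1}+r\binom{K-2}{M-2}=n_0$$

differences of choice probabilities. Each has the sign of $\theta_i-\theta_j$. So $\mu$ and $\theta$ lie in the same cells, and Theorem 6(a) gives validity.

*Step 3: Comparison with the oracle.* If $\max_i|\theta_i|\le\theta_{\max}$, each of these differences has magnitude at least $e^{-4\theta_{\max}}M^{-2}|\theta_i-\theta_j|$. Hence $|\mu_i-\mu_j|\ge c\sqrt{n_0}\,|\theta_i-\theta_j|$, with $c=c(M,\theta_{\max})>0$.

There is therefore a nondecreasing function with Lipschitz constant at most $1/(c\sqrt{n_0})$ that sends each $\mu_i$ to $\theta_i$. Apply it coordinatewise to the projection of $\mu$ onto $C_\tau$. This yields $t\in C_\tau$ with $n_0|t-\theta|^2\le D_\tau(\mu)/c^2$.

The Hessian of the log-sum-exp function is at most the identity. With $r/m$ repetitions, it follows that $\mathrm{KL}(P_t\|P_\theta)\le n_0|t-\theta|^2/(2m)$. By (F1),

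$$\beta_{\tau,m}(\theta)\ge\tfrac14e^{-D_\tau(\mu)/(c^2m)} .$$

Lemma 1, applied at $\mu$ with $T=48$ and with $c^2m$ in place of $m$, proves the claim with $C=384/c^2$. ∎
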